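# The sharp decay condition on the Tikhonov parameter for fast convergence of a second-order plus first-order primal-dual dynamical system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Tikhonov regularized primal-dual system of Zhu, Hu and Fang in Hilbert spaces, with damping $\alpha/t$, $\alpha\ge3$, and a nonincreasing regularization parameter $\epsilon$. For smooth convex problems with a saddle point, its $\mathcal O(1/t^2)$ rates are known when $\int t\epsilon(t)dt<+\infty$. Let $T_M(t)$ be the time $T$ at which $\int_t^T s\epsilon(s)ds$ reaches $M$. We prove that the rates hold whenever $\int dt/T_M(t)<+\infty$ for some $M$, and that no weaker upper bound on $\epsilon$ suffices. Below any parameter violating this condition, and for every $\alpha\ge3$, we construct a smooth parameter and an infinite-dimensional problem for which the multiplier tends to infinity in norm and the rates of the primal-dual gap, the objective residual and the feasibility violation all fail. For $\alpha>3$ we show that the rates hold for $\epsilon(t)=c/t^2$, so they can be destroyed by *decreasing* the regularization. For such $\alpha$, the constructed parameter is harmless whenever the constraint operator has closed range.

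**AMS classification.** 34D05; 37N40; 90C25.

## 1. Introduction

Given real Hilbert spaces $\mathcal X$ and $\mathcal Y$, a bounded linear operator $A:\mathcal X\to\mathcal Y$ and $b\in\mathcal Y$, consider the problem
$$\min_{x\in\mathcal X} f(x)\quad\text{s.t. } Ax=b. \tag{1}$$
Throughout, $f$ is convex with a Lipschitz continuous gradient, and the set
$$\Omega=\{(x^*,\lambda^*):\nabla f(x^*)+A^T\lambda^*=0,\ Ax^*=b\}$$
is nonempty. A parameter $\epsilon:[t_0,+\infty)\to[0,+\infty)$, where $t_0>0$, is called *admissible* if it is $\mathcal C^1$, nonincreasing and tends to zero.

For unconstrained problems, Attouch, Chbani and Riahi [3] added a Tikhonov term to the system of Su, Boyd and Candès [2]:
$$\text{(AVD)}_{\alpha,\epsilon}\qquad \ddot x(t)+\frac\alpha t\dot x(t)+\nabla f(x(t))+\epsilon(t)x(t)=0 .$$
They showed that the rate $\mathcal O(1/t^2)$ survives if $\alpha\ge3$ and $\int t\epsilon(t)dt<+\infty$. For $\epsilon(t)=c/t^2$, Attouch and László [4] obtained $\mathcal O(1/t^2)$ when $\alpha>3$ and $\mathcal O(\ln t/t^2)$ when $\alpha=3$. Li, He and Xiao [5] recently replaced $\mathcal O$ by $o$ in both estimates.

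For the problem (1), Zhu, Hu and Fang [1] regularized a system of He, Hu and Fang [6] and obtained
$$\begin{cases}\ddot x(t)+\frac\alpha t\dot x(t)=-\nabla f(x(t))-A^T\lambda(t)-\rho A^T(Ax(t)-b)-\epsilon(t)x(t),\\[2pt] \dot\lambda(t)=t\big(A(x(t)+\frac t{\alpha-1}\dot x(t))-b\big).\end{cases}\tag{2}$$
We always take $\alpha\ge3$ and $\rho\ge0$. Let $\mathcal L_\rho(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle+\frac\rho2\|Ax-b\|^2$. We call a solution of (2) *fast* if it is bounded and, for $(x^*,\lambda^*)\in\Omega$,
$$\mathcal L_\rho(x(t),\lambda^*)-\mathcal L_\rho(x^*,\lambda^*),\quad |f(x(t))-f(x^*)|,\quad \|Ax(t)-b\|\quad\text{are }\mathcal O(1/t^2),$$
while $\|\dot x(t)\|$ and $\|\nabla f(x(t))-\nabla f(x^*)\|$ are $\mathcal O(1/t)$.

By [1, Theorem 3.2], all solutions are fast if $\int t\epsilon(t)dt<+\infty$. The time-scaled extension in [7] uses the corresponding integrability assumption. For $\epsilon(t)=c/t^2$, [1, Theorem 3.5] bounds the gap by $\mathcal O(\ln t/t^2)$. Li and Xiao [8] obtained $o(1/t^2)$ rates at this parameter for a related finite-dimensional system. Their analysis requires an extrapolation longer than $t/(\alpha-1)$, and so does not cover (2).

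In this paper we determine how far the integrability assumption can be relaxed. For $M>0$, put
$$T_M(t)=\inf\Big\{T\ge t:\int_t^Ts\epsilon(s)ds\ge M\Big\}\in(t,+\infty],$$
and consider the condition
$$\int_{t_0}^{+\infty}\frac{dt}{T_M(t)}<+\infty\quad\text{for some }M>0.\tag{C}$$
The assumption of [1] is the case in which $T_M\equiv+\infty$ for some $M$. The parameter $1/(t^2(\ln\ln t)^q)$ satisfies (C) exactly when $q\ge1$. Our results, for admissible parameters, are as follows.

- **(a)** Under (C), all solutions of (2) are fast (Theorem 3.2).
- **(b)** If $\bar\epsilon$ violates (C), then for every $\alpha\ge3$ there are a smooth $\epsilon\le\bar\epsilon$ with $\dot\epsilon(t)=\mathcal O(t^{-3})$, an infinite-dimensional problem and a solution such that $\|\lambda(t)\|$ and $t^2\|Ax(t)-b\|$ tend to infinity. Along this solution, neither the gap nor the objective residual is $\mathcal O(1/t^2)$ (Theorem 4.4).
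- **(c)** If $\alpha>3$, all solutions are fast when $\epsilon(t)=c/t^2$. They are also fast when $A$ has closed range and $\dot\epsilon(t)=\mathcal O(t^{-3})$ (Theorem 3.3).

By (a) and (b), condition (C) describes exactly the upper bounds on $\epsilon$ that guarantee fast convergence, and a larger $\alpha$ does not enlarge this class. By (c), the example for $\alpha>3$ has no unconstrained counterpart, and the passage from $\bar\epsilon$ to a smaller parameter in (b) cannot be avoided.

Section 2 collects the basic estimates. Section 3 proves (a) and (c), and Section 4 contains the construction for (b).

## 2. Preliminary results

The vector field of (2) is continuous, and it is globally Lipschitz in the state uniformly on compact time intervals. Hence data at any time determine a unique classical solution on $[t_0,+\infty)$.

We use the time $\tau=\ln t\ge\tau_0=\ln t_0$ and denote $d/d\tau$ by a prime. Set
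$$a=\alpha-1\ge2,\qquad\beta=a-2,\qquad\kappa(\tau)=t^2\epsilon(t).$$
Then $e^{-2\tau}\kappa$ is nonincreasing, and (C) reads
$$\int_{\tau_0}^{+\infty}e^{-\ell_M(\tau)}d\tau<+\infty,\qquad \ell_M(\tau)=\inf\Big\{\ell\ge0:\int_\tau^{\tau+\ell}\kappa\ge M\Big\}.$$

Fix a solution and $(x^*,\lambda^*)\in\Omega$. Let $F=\mathcal L_\rho(\cdot,\lambda^*)-\mathcal L_\rho(x^*,\lambda^*)\ge0$ and
$$P=e^{2\tau}F(x),\quad z=x+x'/a,\quad\mu=\lambda-\lambda^*,\quad r=e^{2\tau}(Ax-b),\quad q=a\mu-r .$$
The system (2) becomes
$$az'=x''+ax'=-e^{2\tau}(\nabla F(x)+A^T\mu)-\kappa x,\qquad\mu'=e^{2\tau}(Az-b).\tag{3}$$
Its second equation is equivalent to $a\mu'=r'+\beta r$, that is, to $q'=\beta r$. We use the energy of [1] and its running maximum:
$$E=P+\frac\kappa2\|x\|^2+\frac{a^2}2\|z-x^*\|^2+\frac a2\|\mu\|^2,\qquad E_T=1+\max_{[\tau_0,T]}E .$$

**Lemma 2.1.** *There is a constant $C$, independent of $T$, such that $\|x\|,\|x'\|,\|\mu\|,\|r\|,\|q\|\le C\sqrt{E_T}$ on $[\tau_0,T]$. If for some $\tau_*$ and $C_*$,*
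$$E(T)\le C_*\sqrt{E_T}+\tfrac12E_T\qquad\forall T\ge\tau_*,\tag{4}$$
*then the solution is fast.*

*Proof.* We have $\|z-x^*\|^2\le E$ and $\|\mu\|^2\le E$. Since $x'=a(z-x)$ and $q'=\beta(a\mu-q)$, the vectors $x$ and $q$ are averages of their initial values and of past values of $z$ and $a\mu$, respectively. This gives the bounds.

Inequality (4) implies $E_T\le E_{\tau_*}+1+C_*\sqrt{E_T}+\frac12E_T$, so $E$ is bounded. The rates follow from these bounds, the identity
$$f(x)-f(x^*)=F(x)-\langle\lambda^*,Ax-b\rangle-\tfrac\rho2\|Ax-b\|^2,$$
and the inequality $\|\nabla f(x)-\nabla f(x^*)\|^2\le2\operatorname{Lip}(\nabla f)F(x)$. ∎

**Lemma 2.2.** *At every time and for every $y\in\mathcal X$,*
$$E'+\beta P\le ae^{2\tau}\big(F(y)+\langle\mu,Ay-b\rangle\big)+a\langle x''+ax',y-x^*\rangle+a\kappa\langle x,y-x\rangle+\frac{\kappa'}2\|x\|^2.\tag{5}$$

*Proof.* By (3),
$$E'=2P-ae^{2\tau}\langle\nabla F(x),x-x^*\rangle-a\kappa\langle x,x-x^*\rangle+\frac{\kappa'}2\|x\|^2 .$$
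Split $x-x^*=(x-y)+(y-x^*)$ in the gradient term. Use $\langle\nabla F(x),x-y\rangle\ge F(x)-F(y)$ for the first part. In the second part, substitute for $e^{2\tau}\nabla F(x)$ from (3). ∎

The next lemma is the smooth convex interpolation theorem; see [11] for finite families and [12] for arbitrary ones.

**Lemma 2.3.** *Suppose that a family $(x_i,p_i,f_i)$ in $\mathcal X\times\mathcal X\times\mathbb R$ satisfies*
$$f_j-f_i-\langle p_i,x_j-x_i\rangle\ge\tfrac12\|p_j-p_i\|^2\qquad\forall i,j.\tag{6}$$
*Then there is a convex $f$ with a $1$-Lipschitz gradient such that $f(x_i)=f_i$ and $\nabla f(x_i)=p_i$ for all $i$.*

## 3. Fast convergence of the solution trajectories

The analysis in [1] amounts to taking $y=x^*$ in (5). We take instead an average of *future* points of the trajectory. Testing a gradient against averaged time shifts is the idea behind the multipliers of Zames and Falb [9], which were applied to optimization algorithms in [10].

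Suppose that $\kappa\le k_0$, where $k_0\ge1$. Put $\eta=1/k_0$ and $\nu=\kappa-\kappa'/a$. Since $\kappa'\le2\kappa$, we have $\nu\ge0$.

**Lemma 3.1.** *Let $\tau_0\le\tau_*<T$, and let $w:[\tau_*,T]\to\mathcal X$ be measurable with $\|w\|\le C\sqrt{E_T}$. Define $y$ by*
$$y''-ay'+\eta\kappa(y-w)=0,\qquad y(T)=x^*,\quad y'(T)=0 .$$
*Then $y(\tau)$ is an average of $x^*$ and the values of $w$ on $[\tau,T]$. Moreover, with all integrals taken over $[\tau_*,T]$,*
$$\int e^{2\tau}F(y)\le\int\kappa e^{2\tau}F(w),\tag{7}$$
$$E(T)+\beta\int P\le C_*\sqrt{E_T}+a\int e^{2\tau}\big(F(y)+\langle\mu,Ay-b\rangle\big)+\frac a2\int\big(\kappa\|w\|^2-\nu\|x\|^2\big),\tag{8}$$
*where $C_*$ may depend on $\tau_*$ but not on $T$.*

*Proof.* Put $\hat y=y-\frac2ay'$ and $\vartheta=4\eta\kappa/a^2\in[0,1]$. Then
$$-y'=\tfrac a2(\hat y-y),\qquad-\hat y'=\tfrac a2\big((1-\vartheta)y+\vartheta w-\hat y\big).$$
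In backward time, this system has nonnegative off-diagonal and source coefficients, and it preserves constants. Thus $y(\tau)$ and $\hat y(\tau)$ are averages of the terminal value and the later values of $w$, with weights independent of these data.

For a continuous convex $\Phi\ge0$, let $Y,\hat Y$ solve the same scalar system with data $\Phi(w)$ and $\Phi(x^*)$. Jensen's inequality gives $\Phi(y)\le Y$. Also,
$$aY-Y'=\tfrac a2(Y+\hat Y)\ge0.$$
For $\Phi=F$, multiply the equation for $Y$ by $e^{2\tau}$ and integrate. This gives
$$(2a+4)\int e^{2\tau}Y+e^{2\tau_*}\big((a+2)Y-Y'\big)(\tau_*)\le\eta\int\kappa e^{2\tau}F(w),$$
which proves (7).

For $\Phi=\|\cdot\|^2$, integration gives
$$\eta\int\kappa(Y-\|w\|^2)=[aY-Y']_{\tau_*}^T\le a\|x^*\|^2.\tag{9}$$
Two integrations by parts, whose boundary terms vanish at $T$, yield
$$\int\langle x''+ax',y-x^*\rangle\le C_*\sqrt{E_T}+\eta\int\kappa\langle x,w-y\rangle .$$
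Finally,
$$a\kappa\langle x,(1-\eta)y+\eta w-x\rangle+\frac{\kappa'}2\|x\|^2\le\frac a2\Big(\kappa\big((1-\eta)Y+\eta\|w\|^2\big)-\nu\|x\|^2\Big).$$
Integrating (5) and using (9), we obtain (8). ∎

We choose $w$ to be a time shift of $x$ for which the last integral in (8) is bounded above. Let $K(\tau)=\int_{\tau_*}^\tau\kappa$ and $N(\tau)=\int_{\tau_*}^\tau\nu$, so that $|K-N|\le k_0$. Given $M>0$, set
$$\theta(\tau)=\inf\{s\ge\tau_*:N(s)\ge K(\tau)+M+k_0\},\qquad w_M(\tau)=\begin{cases}x(\theta(\tau)),&\theta(\tau)\le T,\\x^*,&\theta(\tau)>T.\end{cases}$$
The function $\theta$ is nondecreasing, and $\theta(\tau)\ge\tau+\ell_M(\tau)$.

The map $K$ carries $\kappa\,d\tau$ to Lebesgue measure, and the generalized inverse of $N$ carries Lebesgue measure to $\nu\,d\tau$. Hence, for every continuous $\Psi\ge0$ on $[\tau_*,T]$,
$$\int_{\{\theta\le T\}}\kappa\,\Psi(\theta)\le\int_{\tau_*}^T\nu\Psi,\qquad\int_{\{\tau\le T<\theta\}}\kappa\le M+2k_0.\tag{10}$$
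In particular,
$$\int_{\tau_*}^T\big(\kappa\|w_M\|^2-\nu\|x\|^2\big)\le(M+2k_0)\|x^*\|^2.\tag{11}$$

**Theorem 3.2.** *Let $\alpha\ge3$, and let $\epsilon$ be admissible and satisfy (C). Then every solution of (2) is fast.*

*Proof.* Take $M$ from (C). If $\kappa(\tau)\ge e^4M$, then $\kappa\ge M$ on $[\tau-2,\tau]$, so $\ell_M\le1$ on $[\tau-2,\tau-1]$. By (C), this cannot happen for arbitrarily large $\tau$. Thus $\kappa$ is bounded.

Apply Lemma 3.1 with $w=w_M$. Then $y(\tau)$ is an average of $x^*$ and of points $x(s)$ with $\tau+\ell_M(\tau)\le s\le T$. Convexity and Lemma 2.1 give
$$e^{2\tau}\big(F(y)+\langle\mu,Ay-b\rangle\big)\le Ce^{-2\ell_M(\tau)}E_T,$$
with $C$ independent of $\tau_*$ and $T$. Choose $\tau_*$ such that $aC\int_{\tau_*}^{+\infty}e^{-2\ell_M}\le\frac12$. Then (8) and (11) give (4). ∎

**Theorem 3.3.** *Let $\alpha>3$ and let $\epsilon$ be admissible. Every solution of (2) is fast in each of the following cases:*

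1. *the range of $A$ is closed and $\dot\epsilon(t)=\mathcal O(t^{-3})$;*
2. *$\epsilon(t)=c/t^2$ with $c>0$, and $A$ is arbitrary.*

*Proof.* **Case 1.** Here $\kappa$ and $\nu$ are bounded, and $\ell_M\ge M/k_0$. Apply Lemma 3.1 with $w$ equal to the projection of $w_M$ onto the feasible set. Then $Ay=b$. Since the range is closed,
$$\|w-w_M\|\le C\|Aw_M-b\|\le Ce^{-2\tau}\sqrt{E_T}.$$
As $F\ge0$ has a Lipschitz gradient, $F(w)\le2F(w_M)+C\|w-w_M\|^2$. So (7) and (10) give
$$\int e^{2\tau}F(y)\le2e^{-2M/k_0}\sup\nu\int P+Ce^{-2\tau_*}E_T .$$
Likewise, replacing $w_M$ by $w$ adds at most $Ce^{-2\tau_*}E_T$ to (11). These constants do not depend on $\tau_*$. Choose $M$ so large that the term in $\int P$ is absorbed by the left side of (8), and then choose $\tau_*$ large. This gives (4).

**Case 2.** We first construct a kernel. Let $\gamma=\min\{\beta,1\}$ and $\delta=\min\{1,c/(2a)\}$. Take a smooth $\psi$ which vanishes on $(-\infty,0]$, satisfies $0\le\psi'\le c/2$, and eventually equals $2-\gamma+\delta$. Put $\chi(s)=\exp(-\int_0^s\psi)$. For $S>0$ and $s\ge0$, define
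$$k(s)=Z^{-1}se^{(2-\gamma)s}\chi(s-S),\quad j(s)=e^{-2s}k(s),\quad J(s)=\int_s^{+\infty}j,\quad\phi=\beta J-j,$$
where $Z$ is chosen so that $\int_0^{+\infty}k=1$. The kernel decays exponentially and has three further properties.

First, $J(0)\le1/(Z\gamma^2)\to0$ as $S\to+\infty$.

Second, $k''+ak'+ck\ge0$. Indeed, with $p=2-\gamma-\psi(s-S)\ge-\delta$, this expression is a positive multiple of $2p+a+s(p'+p^2+ap+c)$.

Third, $\phi(|\cdot|)$ is positive definite for large $S$. If $\chi$ is replaced by $1$, the cosine transform of $Z\phi$ is
$$\frac{2\beta\gamma-\gamma^2+\omega^2}{(\gamma^2+\omega^2)^2}\ge\frac1{1+\omega^2}.$$
The correction $\phi_1$ to $Z\phi$ caused by $\chi$ satisfies $\phi_1'(0)=0$ and $\|\phi_1\|_{L^1}+\|\phi_1''\|_{L^1}\to0$ as $S\to+\infty$. Its cosine transform is therefore $o(1)/(1+\omega^2)$, uniformly in $\omega$.

Now let $\xi=x-x^*$ and $w(\tau)=\int_\tau^Tk(s-\tau)\xi(s)ds$. We integrate (5) over $[\tau_0,T]$ with $y=x^*+w$. Below, $C_S$ denotes constants independent of $T$. Convexity gives
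$$\int e^{2\tau}F(y)\le J(0)\int P.$$

Since $k(0)=0$, we have $w(T)=w'(T)=0$. The function $w''-aw'+cw$ is obtained by integrating shifts of $\xi1_{[\tau_0,T]}$ against the measure $k'(0)\delta_0+(k''+ak'+ck)ds$. This measure is nonnegative and has mass $c$. Integration by parts and Young's convolution inequality therefore give
$$\int\langle\xi''+a\xi'+c\xi,w\rangle\le c\int\|\xi\|^2+C_S\sqrt{E_T}.$$
Also $\|\int(w-\xi)\|\le C_S\sqrt{E_T}$, because $k$ has a finite first moment. Hence the last three terms of (5) contribute at most $C_S\sqrt{E_T}$.

For the multiplier term, use $e^{2\tau}(Ay-b)=\int_\tau^Tj(s-\tau)r(s)ds$ and $a\mu=q+r$. Since $q'=\beta r$,
$$\int_{\tau_0}^sj(s-\tau)q(\tau)d\tau=J(0)q(s)-J(s-\tau_0)q(\tau_0)-\beta\int_{\tau_0}^sJ(s-\tau)r(\tau)d\tau .$$
It follows that
$$\begin{aligned}a\int e^{2\tau}\langle\mu,Ay-b\rangle={}&\frac{J(0)}{2\beta}\big[\|q\|^2\big]_{\tau_0}^T-\int J(s-\tau_0)\langle r(s),q(\tau_0)\rangle ds\\&-\frac12\iint\phi(|s-\tau|)\langle r(s),r(\tau)\rangle\,ds\,d\tau .\end{aligned}$$
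The double integral is nonnegative. Altogether,
$$E(T)+(\beta-aJ(0))\int P\le C_S\sqrt{E_T}+CJ(0)E_T,$$
with $C$ independent of $S$. For large $S$ this gives (4). ∎

**Remark 1.** Case 2 removes the logarithm from [1, Theorem 3.5(ii)] when $\alpha>3$, and it adds the estimates for the feasibility violation and the multiplier. For $A=0$, the corresponding objective and velocity rates are due to [4].

## 4. Sharpness of the decay condition

The example works in cycles. During each cycle, a positive multiplier makes it possible to hold the trajectory in a position where the Tikhonov force supplies a small surplus of energy. The much larger energy lent to this multiplier is recovered later, while $\epsilon$ is temporarily very small. The surpluses have an infinite sum, which accumulates in an oscillation of the constraint residual.

We prescribe the trajectory first and then obtain $f$ from Lemma 2.3. In this section $b=0$. A *path* for an operator $A$ is a smooth pair $(x,\mu)$ satisfying $\mu'=e^{2\tau}Az$. Its *force* is
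$$g=-\big(az'+\kappa x+e^{2\tau}A^T\mu+\rho A^Tr\big),\qquad\text{where } z=x+x'/a,\quad r=e^{2\tau}Ax .$$
A path solves (2), with $\lambda=\mu$, exactly when $g=e^{2\tau}\nabla f(x)$. Orthogonal sums of paths are paths.

We write $\mathcal O^*(h)$ for a quantity that is $\mathcal O(\tau^Nh)$ for some $N$. A smooth function is *tame* if it and each of its derivatives are $\mathcal O^*(1)$. From now on $\theta$ denotes a second time variable, and
$$[d](\tau,\theta)=d(\tau)+e^{2(\tau-\theta)}d(\theta),\qquad d_0(\tau)=\tau^{-2}.$$

### 4.1. From approximate subgradients to exact trajectories

**Lemma 4.1.** *Let $\kappa$ be tame, and let $(x_0,\mu_0)$ be a path for $A_0$ such that $x_0$ and its force $g_0$ are tame. Let $p,V,U$ be tame real functions with $U\ge1$. Suppose that, for all large $\tau$ and $\theta$,*
$$\big(p+\tfrac12V+U\big)'=2p-aV+\langle g_0,x_0'\rangle,\tag{12}$$
$$e^{2(\tau-\theta)}p(\theta)-p(\tau)+V(\tau)-\langle g_0(\tau),x_0(\theta)-x_0(\tau)\rangle\ge[d_0](\tau,\theta).\tag{13}$$
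*Then there are a bounded operator $A=A_0\oplus A_R\oplus0$, a convex $f$ with a $1$-Lipschitz gradient and a solution $(x,\lambda)$ of (2) such that*
$$x=(x_0,o(1),o(1)),\qquad\nabla f(x)\to0,\qquad e^{2\tau}f(x)=p+o(1).$$
*Moreover, each of $\|x'\|^2$, $a\|\lambda\|^2$ and $\|e^{2\tau}Ax\|^2/a$ is at least $U-o(1)$.*

*Proof.* Taking $\theta=\tau$ in (13) gives $V\ge2\tau^{-2}$, so $\sqrt V$ and $\sqrt U$ are tame. Fix a real $\varphi\in\mathcal C_c^\infty(0,1)$ with $\|\varphi'\|_{L^2}=1$, and write $\varphi_v=\varphi(\cdot-v)$. We add two components to the path.

*Step 1: an oscillation storing the energy $U$.* Regard $L^2((0,+\infty);\mathbb C)$, with variable $y$, as a real Hilbert space. Let $A_R$ be multiplication by $\sqrt a\,e^{-7y/4}$. Put
$$\omega=e^{2\tau-7y/4},\qquad B=\sqrt U\,\varphi_\tau/\|\varphi\|,\qquad Q=\omega^{-1}Be^{i\omega/2},$$
$$x_R=Q'/\omega,\qquad\mu_R=(Q'+\beta Q)/\sqrt a .$$
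Then $r_R=\sqrt a\,Q'$ and $a\mu_R'=r_R'+\beta r_R$, so this is a path.

On the support of $B$, $\omega$ is comparable to $e^{\tau/4}$. Since $\omega'=2\omega$, we have $Q'=(iB+\omega^{-1}(B'-2B))e^{i\omega/2}$. Differentiating further gives, up to errors $\mathcal O^*(e^{-\tau/4})$,
$$x_R'=-Be^{i\omega/2},\qquad x_R''+\omega Q'=(2B-2B')e^{i\omega/2}.$$
Now $e^{2\tau}A_R^T\mu_R=\omega Q'+\beta Be^{i\omega/2}$ and $2-a+\beta=0$. Hence $g_R=2B'e^{i\omega/2}+\mathcal O^*(e^{-\tau/4})$. Each differentiation costs a factor $\mathcal O^*(e^{\tau/4})$, so
$$x_R=\mathcal O^*(e^{-\tau/4}),\qquad x_R',\,g_R=\mathcal O^*(1),\qquad g_R'=\mathcal O^*(e^{\tau/4}),$$
$$\langle g_R,x_R'\rangle=-U'+\mathcal O^*(e^{-\tau/4}).\tag{14}$$
Also, $\|x_R'\|^2$, $a\|\mu_R\|^2$ and $\|r_R\|^2/a$ all equal $U+o(1)$.

*Step 2: an unconstrained motion with squared speed $V$.* As in the classical lower bound constructions [13], this component keeps moving into new orthogonal directions. In $L^2(\mathbb R)$, with the zero operator, put $v=e^{\tau/2}$ and $x_B=2\sqrt V\,v^{-1}\varphi_v$. Then
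$$x_B'=-\sqrt V\varphi_v'+(2\sqrt V/v)'\varphi_v,$$
$$g_B=-\tfrac v2\sqrt V\varphi_v''+\mathcal O^*(1),\qquad g_B'=\tfrac{v^2}4\sqrt V\varphi_v'''+\mathcal O^*(v),$$
where primes on $\varphi$ refer to its own argument. The two terms of $x_B'$ are orthogonal, and
$$\langle g_B,x_B'\rangle=-\tfrac12(\|x_B'\|^2)'-a\|x_B'\|^2-\tfrac\kappa2(\|x_B\|^2)'.$$
Therefore
$$\langle g_B,x_B'\rangle=-\tfrac12V'-aV+\mathcal O^*(v^{-2}),\qquad\langle g_B,x_B\rangle=V+\mathcal O^*(v^{-1}).\tag{15}$$

*Step 3: interpolation.* Let $x=(x_0,x_R,x_B)$, with force $g$. By (12), (14) and (15),
$$\langle g,x'\rangle=p'-2p+\mathcal O^*(e^{-\tau/4}).$$
Hence
$$f_\tau:=-\int_\tau^{+\infty}e^{-2s}\langle g,x'\rangle ds=e^{-2\tau}\big(p(\tau)+\mathcal O^*(e^{-\tau/4})\big).$$
We verify (6) for the triples $(x(\tau),e^{-2\tau}g(\tau),f_\tau)$ with $\tau$ large. Let $\Sigma$ and $\mathcal R$ be its left and right sides for $(i,j)=(\tau,\theta)$, multiplied by $e^{2\tau}$.

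Suppose first that $|v(\theta)-v(\tau)|\ge1$. Then $g_B(\tau)$ and $x_B(\theta)$ have disjoint supports. Moreover,
$$|\langle g_R(\tau),x_R(\theta)\rangle|\le C\tau^N\theta^Ne^{-\theta/4}=o([d_0](\tau,\theta))$$
uniformly as $\min\{\tau,\theta\}\to+\infty$. To see this, use $\tau^N\le\theta^N$ if $\tau\le\theta$, and $\tau^N\le e^{2(\tau-\theta)}\theta^N$ otherwise. Thus (13) and (15) give $\Sigma\ge(1-o(1))[d_0]$. On the other hand, $e^{-2\tau}\|g\|^2=\mathcal O^*(e^{-\tau})$ gives $\mathcal R=o([d_0])$.

Suppose next that $|v(\theta)-v(\tau)|\le1$, so that $|\theta-\tau|=\mathcal O(e^{-\tau/2})$. By the definition of $f_\tau$,
$$\Sigma=\int_\tau^\theta\!\!\int_\tau^se^{2(\tau-\sigma)}\langle(g'-2g)(\sigma),x'(s)\rangle\,d\sigma\,ds .$$
By Steps 1 and 2, the integrand equals
$$-\tfrac14V(\tau)v(s)v(\sigma)\langle\varphi'''_{v(\sigma)},\varphi'_{v(s)}\rangle+\mathcal O^*(e^{\tau/2}).$$
Changing variables by $dv=\frac v2d\tau$, we obtain
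$$\Sigma=\tfrac12V(\tau)\|\varphi'_{v(\theta)}-\varphi'_{v(\tau)}\|^2+\mathcal O^*(e^{\tau/2})|\theta-\tau|^2 .$$
The quotient $\|\varphi'_h-\varphi'\|/|h|$ extends to a positive continuous function of $h\in[-1,1]$. Consequently $\Sigma\ge c\tau^{-2}e^\tau|\theta-\tau|^2$ for large $\tau$, with $c>0$. Since $g'-2g=\mathcal O^*(e^\tau)$, we have $\mathcal R=\mathcal O^*(1)|\theta-\tau|^2$.

Thus $\Sigma\ge\mathcal R$ in both cases. Lemma 2.3 provides an $f$ for which the path solves (2) for large times. We extend this solution backward to $t_0$. ∎

### 4.2. The regularization parameter

**Lemma 4.2.** *Let $\bar\epsilon$ be admissible and violate (C). There are an admissible $\epsilon\le\min\{\bar\epsilon,t^{-2}\}$, whose $\kappa$ is smooth with bounded derivatives of every order, and sequences $\tau_n$ and $\ell_n\ge a+3$ $(n\ge1)$ with the following properties. Writing $L_n=(a+1)\ell_n$ and $\Delta_n=e^{-L_n}$, we have:*

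1. *$\tau_n\ge1/\Delta_n$ and $\tau_{n+1}\ge\tau_n+6L_n$;*
2. *$\sum\Delta_n\le\frac12$ and $\sum\Delta_n\int_{\tau_n+1}^{\tau_n+\ell_n-1}\kappa=+\infty$;*
3. *$\kappa\le\Delta_n^2$ on $[\tau_n+L_n,\tau_n+4L_n]$.*

*Proof.* Let $\bar\kappa=t^2\bar\epsilon$ and $\kappa_0=\min\{\bar\kappa,1\}$. Then $\kappa_0$ also violates (C). If $\bar\kappa$ is bounded, this follows from $\kappa_0\ge c\bar\kappa$ with $c>0$. Otherwise, monotonicity of $e^{-2\tau}\bar\kappa$ shows that $\kappa_0=1$ on arbitrarily long intervals.

Let $\mathcal G(M,\ell)=\{\tau\ge\tau_0:\int_\tau^{\tau+\ell}\kappa_0\ge M\}$. By Fubini's theorem, failure of (C) means that
$$\int_0^{+\infty}e^{-\ell}|\mathcal G(M,\ell)|d\ell=+\infty\qquad\forall M>0.$$
Fix an integer $k>2(a+2)$. Then $|\mathcal G(kM,k\ell)|\ge e^{k\ell/2}$ for arbitrarily large $\ell$. Splitting an interval into $k$ equal parts shows that $|\mathcal G(kM,k\ell)|\le k|\mathcal G(M,\ell)|$. So, for each $M$,
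$$|\mathcal G(M,\ell-3)|\ge e^{(a+2)\ell}\quad\text{for arbitrarily large }\ell.\tag{16}$$

We choose the sequences in consecutive blocks $j=1,2,\dots$. For block $j$, take $M=4^j$ and a sufficiently large $\ell$ from (16), and set $L=(a+1)\ell$. Since $e^{(a+2)\ell}/(Le^L)\to+\infty$, we can select $\lfloor2^{-j-1}e^L\rfloor\ge1$ points of $\mathcal G(M,\ell-3)$ at mutual distances at least $6L$. We take them beyond $e^L+2$ and far enough beyond the preceding block for property 1 to hold. Call these points $\tau_n+2$, and put $\ell_n=\ell$.

Let $\kappa_1(\tau)$ be the minimum of $\kappa_0(\tau)$ and of the numbers $e^{2(\tau-\tau_n-5L_n)}$ over those $n$ with $\tau\ge\tau_n+L_n$. Then $e^{-2\tau}\kappa_1$ is nonincreasing, and $\kappa_1$ has property 3. Also $\kappa_1=\kappa_0$ on each $[\tau_n,\tau_n+\ell_n]$.

With a probability density $\psi\in\mathcal C_c^\infty(0,1)$, define
$$\kappa(\tau)=\int_0^1e^{-2s}\kappa_1(\tau+s)\psi(s)ds .$$
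Then $\kappa\le\kappa_1$, the function $e^{-2\tau}\kappa$ is nonincreasing, and all derivatives of $\kappa$ are bounded. In block $j$, each integral in property 2 is at least $e^{-2}4^j$, and the sum of the $\Delta_n$ lies in $[2^{-j-2},2^{-j-1}]$. This proves property 2. ∎

Fix this parameter, and put
$$I_n=[\tau_n,\tau_n+\ell_n],\qquad d_n(\tau)=\frac{\Delta_n}{1+(\tau-\tau_n)^2}\qquad(n\ge1).$$

### 4.3. Charging and discharging a multiplier

The multiplier in the next lemma is discharged into a continuum of oscillators, a classical way of producing decay in a conservative system [14]. The distribution of frequencies is chosen so that the mean of the multiplier never becomes negative.

**Lemma 4.3.** *For every $n\ge1$ there are an operator $A_n$, a path $(x_n,\mu_n)$ vanishing for $\tau\le\tau_n-1$, and a function $H_n(\tau,\theta)\ge0$ with the following properties. All constants are independent of $n$.*

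1. *$\langle g_n(\tau),x_n(\theta)\rangle=-H_n(\tau,\theta)+\mathcal O([d_n](\tau,\theta))$, and $H_n\ge\Delta_n$ on $I_n\times I_n$.*
2. *The sum $\|x_n\|^2+\|z_n\|^2+\|\mu_n\|^2+H_n(\tau,\tau)$ is $\mathcal O(1)$, and it is $\mathcal O(\Delta_n)$ for $\tau\ge\tau_n+4L_n$.*
3. *$\|A_n\|=\mathcal O(1)$, $\kappa\|x_n\|=\mathcal O(d_n)$, and $x_n(\tau)\to0$ as $\tau\to+\infty$.*
4. *For each $j\ge0$ there is $N_j$ such that the $j$-th derivatives of $x_n,\mu_n,r_n,g_n$ are $\mathcal O(\Delta_n^{-N_j})$.*

*Proof.* Write $\Delta=\Delta_n$, $L=L_n$ and $s=e^{2(\tau-\tau_n)}$. Fix a smooth probability density $h$ supported in $[\frac12,1]$. Fix also a smooth $\chi\ge0$ equal to $1$ on $[0,1]$ and to $0$ on $[2,+\infty)$. Define
$$J(y)=(1-\cos y)\chi(\Delta^2y),\qquad K=J''.$$
Then $K(y)=\cos y$ for $y\le\Delta^{-2}$, and $K(y)=0$ for $y\ge2\Delta^{-2}$. The function $K$ and each of its derivatives are bounded uniformly in $\Delta$, and $K''+K=\mathcal O(\Delta^2)$.

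Let $m$ be the probability measure with density $2\Delta^{-8}(\Delta^4-\sigma)$ on $[0,\Delta^4]$. Define $A_n:\mathbb R\times L^2(m)\to L^2(m)$ by
$$A_n(\xi,\zeta)(\sigma)=2e^{-2\tau_n}\big(\xi/\Delta+\sqrt a\,\sigma\zeta(\sigma)\big).$$
These operators are uniformly bounded because $1/\Delta\le\tau_n$. As functions of $s$, set
$$\mu_n=\int_0^sK(\sigma(s-y))h(y)dy,\qquad z_n=\Big(\Delta h(s),\ \frac1{\sqrt a}\int_0^sK'(\sigma(s-y))h(y)dy\Big),$$
$$x_n=(\xi,\zeta)=\frac a2s^{-a/2}\int_0^sy^{a/2-1}z_n(y)dy .$$
Since $d/d\tau=2s\,\partial_s$, we have $x_n+x_n'/a=z_n$ and $\mu_n'=e^{2\tau}A_nz_n$.

*Size estimates.* We have $0\le\xi\le C\Delta s^{-a/2}$, and $\xi\ge e^{-a}\Delta s^{-a/2}$ for $s\ge1$.

The second component of $z_n$ is $\mathcal O(\sigma s)$. It also equals $(\sqrt a\sigma)^{-1}\partial_s(\mu_n-\int_0^sh)$, where the function in parentheses is bounded. Integrating by parts in the formula for $\zeta$, we get
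$$|\zeta|\le C\min\{\sigma s,(\sigma s)^{-1}\},\qquad\|\zeta\|\le C\min\{\Delta^4s,(\Delta^4s)^{-1/2}\}.\tag{17}$$
In particular, $x_n\to0$ and $\|r_n\|\le C$.

Put $\delta(\tau)=\Delta^2\min\{1,e^{-(\tau-\tau_n-4L)}\}$. This function is nonincreasing. Since $\Delta L^2$ is bounded, $\delta=\mathcal O(d_n)$ on $[\tau_n-1,+\infty)$. Use (17) for $\tau\le\tau_n+L$ and for $\tau\ge\tau_n+4L$, and property 3 of Lemma 4.2 in between. This gives $\kappa\|\zeta\|\le C\delta$, which completes property 3.

The function $\mu_n$ and the second component of $z_n$ are bounded and vanish unless $\sigma s\le3\Delta^{-2}$. Moreover,
$$m\{\sigma s\le3\Delta^{-2}\}\le C\min\{1,\Delta^{-6}/s\}.\tag{18}$$

*The mean multiplier.* Taylor's formula gives
$$\bar\mu:=\int\mu_n\,dm=\int_0^s\frac{2J(\Delta^4(s-y))}{(\Delta^4(s-y))^2}h(y)dy\ge0 .$$
Thus $\bar\mu\ge\frac12$ on $I_n$, and $\bar\mu=0$ for $s\ge3\Delta^{-6}$. Define
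$$H_n(\tau,\theta)=2s\bar\mu(\tau)\xi(\theta)/\Delta\ge0.$$
On $I_n\times I_n$ we have $H_n\ge e^{-a-a\ell_n}\ge\Delta$. Property 2 follows from these facts, (17) and (18), because $\tau\ge\tau_n+4L$ means $s\ge\Delta^{-8}$.

*The force.* A direct computation gives
$$g_n=\big(-2as\Delta\,\partial_sh-2s\bar\mu/\Delta,\ G\big)-\kappa x_n-\rho A_n^Tr_n,$$
$$G=-2\sqrt a\,\sigma s\int_0^s(K''+K)(\sigma(s-y))h(y)dy .$$
Pair this with $x_n(\theta)$; we may assume $\tau,\theta\ge\tau_n-1$. The term containing $\bar\mu$ gives $-H_n$. The terms containing $\partial_sh$ and $\kappa$ are $\mathcal O(d_n(\tau))$.

The function $G$ is bounded and vanishes unless $\Delta^{-2}\le\sigma s\le3\Delta^{-2}$. On that set, (17) gives $|\zeta(\theta)|\le C\Delta^2e^{2(\tau-\theta)}$. By (18),
$$|\langle G(\tau),\zeta(\theta)\rangle|\le Ce^{2(\tau-\theta)}\delta(\tau)\le C[\delta](\tau,\theta),$$
where the last inequality uses the monotonicity of $\delta$. The remaining term is $-\rho e^{-2\theta}\langle r_n(\tau),r_n(\theta)\rangle$. It obeys the same bound because $e^{-2\tau}\le C\delta(\tau)$. This proves property 1.

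Finally, differentiate the formulas for $\mu_n$, $z_n$, $G$ and $s\bar\mu$. For $s\le2$, the derivatives can be placed on $h$. For $s\ge2$, each differentiation introduces at most a factor $C(1+\sigma s)\le C\Delta^{-2}$ on the supports, and $s\le3\Delta^{-6}$ wherever $\bar\mu\ne0$. Together with $x_n'=a(z_n-x_n)$ and $r_n'=a\mu_n'-\beta r_n$, this gives property 4. ∎

### 4.4. Failure of the fast rates

**Theorem 4.4.** *Let $\alpha\ge3$ and $\rho\ge0$, and let $\bar\epsilon$ be admissible and violate (C). Then there is an admissible $\epsilon\in\mathcal C^\infty$ with*
$$\epsilon(t)\le\min\{\bar\epsilon(t),t^{-2}\},\qquad\dot\epsilon(t)=\mathcal O(t^{-3}),$$
*for which the following holds. There are a problem (1) in infinite-dimensional separable Hilbert spaces with $\nabla f$ $1$-Lipschitz, a pair $(x^*,\lambda^*)\in\Omega$, and a solution of (2) with $x$ bounded, such that*
$$\lim_{t\to+\infty}\|\lambda(t)\|=\lim_{t\to+\infty}t^2\|Ax(t)-b\|=\lim_{t\to+\infty}t\|\dot x(t)\|=+\infty,$$
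$$\limsup_{t\to+\infty}t^2\big(f(x(t))-f(x^*)\big)=\limsup_{t\to+\infty}t^2\big(\mathcal L_\rho(x(t),\lambda^*)-\mathcal L_\rho(x^*,\lambda^*)\big)=+\infty .$$

*Proof.* Take $\epsilon$ from Lemma 4.2, and work on $\tau\ge\tau_*=\max\{2,\tau_0\}$. We verify the hypotheses of Lemma 4.1.

*Step 1: the path.* Let $S$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,+\infty)$. Put
$$\bar u=1-\sum_n\Delta_n\big(1-S(\tau-\tau_n)\big),\qquad u=1-\sum_n\Delta_n\big(1-S(\tau-\tau_n-\ell_n+1)\big).$$
Both functions are nondecreasing with limit $1$, and $\frac12\le u\le\bar u$. The difference $\bar u-u$ vanishes outside the interiors of the $I_n$, and it equals $\Delta_n$ on $[\tau_n+1,\tau_n+\ell_n-1]$.

On the Hilbert direct sums, define
$$A_0=0\oplus\bigoplus_{n\ge1}A_n,\quad x_0=(u,x_1,x_2,\dots),\quad\mu_0=(\mu_1,\mu_2,\dots),\quad x_0^*=(1,0,0,\dots).$$
At time $\tau$, only $\mathcal O(\tau)$ components are nonzero, and they satisfy $1/\Delta_n\le\tau+1$. So this is a path, and $x_0,\mu_0,r_0,g_0$ are tame.

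The intervals $[\tau_n-1,\tau_n+4L_n]$ are disjoint. By property 2 of Lemma 4.3, the functions $x_0$, $z_0$, $\mu_0$ and $\sum_nH_n(\tau,\tau)$ are therefore bounded. Each component of $x_0$ converges, so $x_0\rightharpoonup x_0^*$.

Let
$$d(\tau)=d_0(\tau)+\sum_{n\ge1}\big(d_n(\tau)+d_n(\tau-\ell_n)\big).$$
This function is bounded, tame and integrable. It satisfies $|d'|\le d$ and $\bar u'+u'+|u''|\le Cd$.

*Step 2: inequality (13).* Put $\mathcal C(\tau,\theta)=\langle g_0(\tau),x_0(\theta)-x_0^*\rangle$. The force of the first component is $-(u''+au'+\kappa u)$. So Lemma 4.3 gives
$$\mathcal C(\tau,\theta)=(\kappa u)(\tau)\,(1-u(\theta))-\sum_nH_n(\tau,\theta)+\mathcal O([d](\tau,\theta)).\tag{19}$$

We compare $u(\theta)$ with $\bar u(\tau)$. If $\tau$ and $\theta$ lie in the same $I_n$, then $\bar u(\tau)-u(\theta)\le\Delta_n\le H_n(\tau,\theta)$. Otherwise $\bar u=u$ at some point between them. In that case $\bar u(\tau)-u(\theta)\le0$ if $\tau\le\theta$, while for $\theta<\tau$,
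$$\bar u(\tau)-u(\theta)\le\int_\theta^\tau(\bar u'+u')\le Ce^{\tau-\theta}d(\theta).$$
Since $0\le\kappa u\le1$, there is a constant $C_1\ge1$ such that
$$\mathcal C(\tau,\theta)\le\big(\kappa u(1-\bar u)\big)(\tau)+(C_1-1)[d](\tau,\theta).\tag{20}$$

Let $\Gamma(\tau)=\int_{\tau_*}^\tau\kappa u(\bar u-u)$. This function is tame and $\Gamma\le\tau$. By property 2 of Lemma 4.2, $\Gamma\to+\infty$. Take a nonnegative $\psi\in\mathcal C_c^\infty(0,1)$ with maximum $1$, and put
$$\Pi(\tau)=\Gamma(\tau)\sum_{j\ge1}\psi(j^3(\tau-j)).$$
Then $\Pi$ is tame, integrable and unbounded, and $0\le\Pi\le\Gamma$. Define
$$p=C_1d+\Pi,\qquad V=p+C_1d+\kappa u(1-\bar u)-\mathcal C(\tau,\tau).$$
These functions are tame. By (20), the left side of (13) is at least $[d]\ge[d_0]$. By (19), $V=\Pi+\mathcal O(1)$.

*Step 3: the energy balance.* Equation (12) defines a tame function $U$ up to an additive constant. Consider the bounded function
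$$W=\frac{a^2}2\|z_0-x_0^*\|^2+\frac a2\|\mu_0\|^2.$$
From the definitions of a path and its force, and from $A_0x_0^*=0$,
$$W'=-a\,\mathcal C(\tau,\tau)-\langle g_0,x_0'\rangle-a\kappa\langle x_0,z_0-x_0^*\rangle-a\rho e^{-2\tau}\langle r_0,\mu_0'\rangle .$$
The last term is $\mathcal O^*(e^{-2\tau})$. By properties 2 and 3 of Lemma 4.3, the preceding term is $a\kappa u(1-u)+\mathcal O(d)$. Adding (12) and using the definition of $V$, we find
$$\big(p+\tfrac12V+U+W\big)'=a\kappa u(\bar u-u)-\beta\Pi+\mathcal O(d).$$
The last two terms are integrable. Therefore
$$U=a\Gamma-\tfrac32\Pi+\mathcal O(1)\ge\tfrac12\Gamma-\mathcal O(1).$$
So $U\to+\infty$, and we can choose the additive constant so that $U\ge1$.

*Step 4: conclusion.* Apply Lemma 4.1, and let $x^*=(x_0^*,0,0)$. The primal trajectory is bounded and converges weakly to $x^*$. Along it, $f$ and $\nabla f$ tend to zero. Passing to the limit in the gradient inequality gives $f\ge0$, and weak lower semicontinuity gives $f(x^*)=0$. Since $Ax^*=0$, we have $(x^*,0)\in\Omega$.

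The three limits in the theorem follow from $U\to+\infty$. Finally, $t^2f(x(t))=p+o(1)$ is unbounded above, and the gap is at least $f(x(t))$. ∎

Decreasing $\epsilon$ increases $T_M$, so (C) is inherited by smaller parameters. Theorems 3.2 and 4.4 thus give the following characterization.

**Corollary 4.5.** *Fix $\alpha\ge3$, $\rho\ge0$ and an admissible $\bar\epsilon$. Then $\bar\epsilon$ satisfies (C) if and only if, for every admissible $\epsilon\le\bar\epsilon$ and every problem (1) in Hilbert spaces, all solutions of (2) are fast.*

*The equivalence remains true if "fast" is replaced by any one of the following: boundedness of the multiplier; the $\mathcal O(1/t)$ rate of the velocity; or the $\mathcal O(1/t^2)$ rate of the gap, of the objective residual, or of the feasibility violation.*

**Remark 2.** Let $t_0>e$ and $\bar\epsilon(t)=1/(t^2(\ln\ln t)^q)$ with $q\ge0$. Then $\int t\bar\epsilon(t)dt=+\infty$, so [1, Theorem 3.2] does not apply. For large $\tau$,
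$$M(\ln\tau)^q\le\ell_M(\tau)\le M(\ln2\tau)^q.$$
Hence (C) holds exactly when $q\ge1$. Taking $q=\frac12$, we obtain for each $\alpha>3$ a smooth parameter $\epsilon(t)=o(1/t^2)$ for which the fast rates fail, although they hold for every $c/t^2$.

**Remark 3.** For $\alpha>3$, Theorem 3.3 shows that the parameter of Theorem 4.4 gives fast solutions whenever $A$ has closed range. This includes all finite-dimensional problems and $\text{(AVD)}_{\alpha,\epsilon}$. Corollary 4.5 characterizes the sufficient upper bounds on the parameter. It does not classify the individual parameters, such as $c/t^2$ for $\alpha>3$, that violate (C) and still give fast convergence.
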